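\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[Random coefficients and the moment problem]{Correlated Random Coefficient Models with Polynomial Slopes: Root-$n$ Estimation and the Moment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a random coefficient model with an exogenous intercept and one regressor, which has infinite support and finite moments. The conditional mean of the slope is a polynomial of unknown and unbounded degree, and the coefficients obey a second moment bound. For every known law of the regressor, we find the limit of $n$ times the minimax risk. With a nonnegative regressor, the average partial effect is root-$n$ estimable if and only if this law is the average of two different laws with the same moments. A lognormal regressor qualifies, while a bounded or exponential one does not. Under Krein's tail condition, the root-$n$ rate is attained without knowing the law. Under a conditional variance bound, a trimmed series estimator is then also asymptotically normal, even if no regressor value is close to zero.
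\end{abstract}

\maketitle

\section{Introduction}

When the response to a treatment may depend on the dose received, applied researchers often describe this dependence by a polynomial. Any fixed degree gives a parametric model, in which average effects are estimated at the root-$n$ rate. Economic theory seldom supplies the degree, however, and it is natural to ask how much is lost by leaving it unrestricted.

We study this question in the model
\begin{equation}\label{eq:model}
Y_i=\alpha_i+X_i\beta_i,\qquad E[\alpha_i\vert X_i]=\alpha,\qquad E[\beta_i\vert X_i]=\beta+b(X_i),
\end{equation}
where $X_i$ is a scalar with law $\mu$, and $\beta=E[\beta_i]$ is the Average Partial Effect (APE). In a panel with two periods, $Y_i$ and $X_i$ are the changes in outcome and treatment, and $\alpha$ is a common trend. \citet{cux} observe that $\delta=(\alpha,\beta)'$ can be identified without instruments, and they estimate it by a sieve, which they implement with polynomials. Their Theorem 3.1 asserts a root-$n$ normal limit, with covariance $\Phi^{-1}\Omega\Phi^{-1}$, for a compactly supported regressor. They mention unbounded support as a technical extension.

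We show that the tails of the regressor in fact decide whether the root-$n$ rate is available. Recall that $\mu$ is \emph{determinate} if no other law has the same moments. We call $\mu$ \emph{extreme} if it is not the average of two different laws with the same moments. Determinate laws, which include all compactly supported ones, are extreme.

Our main result, Theorem \ref{th:minimax}, assumes that $b$ is a polynomial of arbitrary degree, that $E[\alpha_i^2+\beta_i^2]\le L^2$, and that $\mu$ is known, with infinite support and finite moments. It gives the exact limit of $n$ times the minimax mean squared error. This limit is finite for both $\alpha$ and $\beta$ if and only if $\mu$ is not extreme. When $X_i\ge0$, the same criterion applies to the APE alone. We also show that the matrix $\Phi$ of the polynomial sieve is invertible exactly when $\mu$ is indeterminate. It is thus singular under the support assumption of \citet{cux}, and their theorem cannot hold as stated in the scalar model.

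We then let $\mu$ be unknown, and suppose that its tails satisfy Krein's logarithmic integral condition. An estimator computed by linear programming attains the root-$n$ rate, with a tuning rule common to all such laws. With regular tails and suitable tuning, it attains the minimax constant as well. If the conditional variance of $Y_i$ grows at most quadratically, a trimmed and weighted series estimator is root-$n$ consistent for $\delta$, and for the whole function $b$ on compact sets. With suitable tuning, the estimator of $\delta$ is asymptotically normal. The cost of an unrestricted degree can be small. For a standard lognormal regressor and homoskedastic errors, the variance bound for the APE is $2.10$ times that of the linear model.

Model \eqref{eq:model} is usually regarded as irregular. With $b$ unrestricted, the information bound of \citet{chamberlain} is singular, and \citet{gp} estimate the APE at a slower rate by using units with $X_i$ near zero. \citet{su} and \citet{cjr} refine this approach with local polynomials. When the density is positive at zero, the latter obtain rates approaching $n^{-(k+1)/(2k+3)}$ from $k+1$ derivatives. These papers assume much less about $b$ than our upper bounds do. Our results concern the limit of this trade between smoothness and speed. For an extreme law, even polynomial slopes do not make $\delta$ root-$n$ estimable. For any other law they do, and units near zero are not needed.

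Several ideas are borrowed. \citet{chenliao} distinguish regular from irregular functionals by the growth of a sieve Riesz representer. \citet{dz} relate determinacy to the variance of a linear estimator in a different setting, where the moments are those of the spectral measure of an error process. The duality behind our minimax constant is in the spirit of \citet{elfving} and \citet{donoho}, and our weights are related to those of \citet{hw}. The link between extreme laws and approximation in $\mathbb{L}^1$ is due to Naimark \citep[see][]{akhiezer}, and our function theory comes from work on weighted polynomial approximation \citep[Chapter VI]{koosis}. The main technical addition is Lemma \ref{lem:sample}, a version of Krein's inequality for the empirical measure. It replaces the concentration of the Gram matrix on which series theory usually rests \citep{belloni}.

Section \ref{sec:lower} contains the minimax theorem, and Section \ref{sec:est} the estimators. Section \ref{sec:ex} works out some examples. The theorems and propositions are proved in the Appendix.

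\subsection*{Notations} We write $\cP_K$ for the real polynomials of degree at most $K$, and $\cP$ for their union. We let $g=\beta+b$, $m(x)=\alpha+xg(x)$, $U_i=Y_i-m(X_i)$, and $\sigma^2(x)=Var(U_i\vert X_i=x)$. For an entire function $F$, we set
\[
\alpha(F)=F(0),\qquad \beta(F)=E\left[\frac{F(X)-F(0)}{X}\right],\qquad \delta(F)=(\alpha(F),\beta(F))',
\]
with the quotient extended by continuity, so that $\delta=\delta(m)$. The letter $\theta$ stands for either $\alpha$ or $\beta$. We fix a strictly positive polynomial $v$ of degree zero or two, which serves as a working variance, and define
\[
\Vert F\Vert_1=E\left[\frac{\vert F(X)\vert}{\sqrt{1+X^2}}\right],\qquad \Vert F\Vert_2^2=E\left[\frac{F(X)^2}{v(X)}\right].
\]
Constants $C$ may change from line to line. Note that $\Vert F\Vert_1\le C\Vert F\Vert_2$.

\section{Lower Bounds}\label{sec:lower}

The following conditions are maintained throughout.

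\begin{assumption}\label{ass:basic}~
\begin{itemize}
\item[(i)] We observe $n$ i.i.d.\ pairs $(Y_i,X_i)$ generated by \eqref{eq:model}.
\item[(ii)] The law $\mu$ has infinite support and finite moments of every order.
\end{itemize}
\end{assumption}

For $L>0$, let $\cM_L$ be the set of laws of $(\alpha_i,\beta_i,X_i)$ in \eqref{eq:model} such that $X_i\sim\mu$, $b\in\cP$, and $E[\alpha_i^2+\beta_i^2]\le L^2$. Define
\[
\mathcal{R}_n(\theta)=\inf_{\hat\theta}\sup_{\cM_L}E\big[(\hat\theta-\theta)^2\big],\qquad
\kappa_\theta=\sup_{P\in\cP\setminus\{0\}}\frac{\vert\theta(P)\vert}{\Vert P\Vert_1},
\]
where the infimum is over all estimators, including those that depend on $\mu$.

\begin{theorem}\label{th:minimax}~
\begin{itemize}
\item[(i)] For $\theta\in\{\alpha,\beta\}$,
\[
\lim_{n\to\infty}n\mathcal{R}_n(\theta)=L^2\kappa_\theta^2\in(0,\infty].
\]
If $\kappa_\theta<\infty$, there is an unbiased estimator whose variance is at most $L^2\kappa_\theta^2/n$ on $\cM_L$, for every $n$.
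\item[(ii)] If $\mu$ is not extreme, then $\kappa_\alpha$ and $\kappa_\beta$ are finite.
\item[(iii)] Let $\mu$ be extreme. Then $\kappa_\alpha<\infty$ if and only if $\mu(\{0\})>0$. Moreover, $\kappa_\beta<\infty$ if and only if $0$ is outside the support of $\mu$ and $E[1/X]=0$.
\end{itemize}
\end{theorem}

The two exceptions in part (iii) have simple explanations. In the first, units with $X_i=0$ reveal the trend. In the second, the trend cancels from the mean of $Y_i/X_i$. They are mutually exclusive, and the second cannot occur when $X\ge0$. This gives the criteria announced in the Introduction.

\begin{remark}\label{rem:dense}
The restriction on $b$ has real content. The proof of part (i) applies to any linear space of square integrable functions $g$ that contains $\cP$. The proof of part (iii) only requires that no nonzero bounded function be orthogonal to this space. If we enlarge $\cP$ by adding the smooth compactly supported functions, then $n\mathcal{R}_n(\theta)\to\infty$ for every $\mu$ outside the corresponding exception. Heavy tails help because they prevent the sieve from being dense.
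\end{remark}

We next turn to the matrix $\Phi$. Let $W=(1,X)$ and, for $K\ge1$, let $\cV_K=\{xb(x):b\in\cP_{K-1},\ E[b(X)]=0\}$. Let $\cV$ be the closure of $\bigcup_K\cV_K$ in $\mathbb{L}^2(\mu)$, and $E_\cV$ the projection onto it. Following \citet{cux}, put $\tilde W=W-E_\cV[W]$, and
\[
\Phi=E[\tilde W'\tilde W],\qquad \Omega=E[\sigma^2(X)\tilde W'\tilde W].
\]
Define $\Phi_K$ in the same way from $\cV_K$, so that $\Phi_K\downarrow\Phi$. Finally, let $p_0,p_1,\dots$ be the orthonormal polynomials of $\mu$.

\begin{proposition}\label{prop:phi}~
\begin{itemize}
\item[(i)] We have $\Phi_K^{-1}=\sum_{k=0}^K\delta(p_k)\delta(p_k)'$. The matrix $\Phi$ is invertible if and only if $\mu$ is indeterminate.
\item[(ii)] Suppose that $U\vert X\sim N(0,v(X))$, and that $m$ ranges over the polynomials with $\Vert m\Vert_2\le L$. Then every estimator satisfies
\[
\liminf_{n\to\infty}\ \sup_m\ nE\big[(\hat\theta-\theta)^2\big]\ \ge\ V_\theta:=\sup_{P\in\cP\setminus\{0\}}\frac{\theta(P)^2}{\Vert P\Vert_2^2}.
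\]
For $v=1$, this bound is $V_\theta=\sum_{k\ge0}\theta(p_k)^2$.
\end{itemize}
\end{proposition}

The moment problem enters because $\beta(p_k)$ is the value at zero of the $k$th polynomial of the second kind. The trace of $\Phi_K^{-1}$ is therefore a partial sum of the series in Hamburger's criterion. Enlarging $\cV$ can only decrease $\Phi$, so a richer class of slopes does not remove the singularity.

\section{Estimation}\label{sec:est}

The unbiased estimator in Theorem \ref{th:minimax} depends on $\mu$. We now construct estimators from the sample alone. To treat signed and nonnegative regressors together, we write $X=T^d$. Either $d=1$ and $T=X$; or $d=2$, $X\ge0$, and $T=\pm\sqrt X$ with an independent fair sign. Let $\varphi$ be the density of the absolutely continuous part of the law of $T$.

\begin{assumption}\label{ass:krein}
For some $a\ge1$,
\[
\int_{\vert t\vert>a}\frac{\log^+(1/\varphi(t))}{t^2}\,dt<\infty.
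\]
\end{assumption}

\begin{assumption}\label{ass:reg}
For some $a\ge1$, the law of $T$ is absolutely continuous on $\{\vert t\vert>a\}$. On that set, $\varphi S$ is bounded away from $0$ and $\infty$, for an entire function $S(t)=\sum_{k\ge0}c_kt^{2k}$ with all $c_k\ge0$.
\end{assumption}

Assumption \ref{ass:krein} is Krein's condition. It bounds the tails from below, and it allows the support to have a gap around zero. Assumption \ref{ass:reg} is a regularity condition which holds for the lognormal, Weibull, gamma and normal families (see Section \ref{sec:ex}). In the theorems below it serves only to identify constants. When both assumptions hold, we use a common $a$. The next statement is a variant of classical criteria \citep[see][]{lin}.

\begin{proposition}\label{prop:krein}
Under Assumption \ref{ass:krein}, $\mu$ is not extreme. If Assumption \ref{ass:reg} holds and Assumption \ref{ass:krein} fails, then $\mu$ is determinate.
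\end{proposition}

For regular tails, Krein's condition is thus necessary and sufficient for root-$n$ estimation of $\delta$ on $\cM_L$.

\subsection{Two balancing estimators} Choose a degree $K=K_n$ and a radius $\rho_n$, and let $I=[-\rho_n^d,\rho_n^d]$. Define $\alpha_n(F)=F(0)$, and
\[
\beta_n(F)=\frac1n\sum_{X_i\in I}\frac{F(X_i)-F(0)}{X_i}-\frac1n\sum_{X_i\notin I}\frac{F(0)}{X_i}.
\]
We estimate $\theta$ by $n^{-1}\sum_iw_iY_i$. When $X_i\notin I$, we take $w_i=0$ for $\theta=\alpha$, and $w_i=1/X_i$ for $\theta=\beta$. The other weights must satisfy
\begin{equation}\label{eq:balance}
\frac1n\sum_{X_i\in I}w_iP(X_i)=\theta_n(P),\qquad\text{for all }P\in\cP_K.
\end{equation}
If there is no solution, the estimate is set to zero.

The first estimator, $\tilde\theta$, uses the solution that minimizes $\max_{X_i\in I}\vert w_i\vert\sqrt{1+X_i^2}$, with ties broken by Euclidean norm. The estimate is then truncated to $[-n,n]$.

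The second estimator, $\hat\theta$, uses the solution that minimizes $\sum_{X_i\in I}w_i^2v(X_i)$. It is a series estimator. Indeed, let $\hat m\in\cP_K$ be the least squares fit to the observations in $I$, with weights $1/v(X_i)$, and let $\hat g(x)=(\hat m(x)-\hat m(0))/x$. Whenever the fit is unique,
\[
\hat\alpha=\hat m(0),\qquad \hat\beta=\frac1n\sum_{X_i\in I}\hat g(X_i)+\frac1n\sum_{X_i\notin I}\frac{Y_i-\hat\alpha}{X_i}.
\]
We also set $\hat b=\hat g-\hat\beta$. If $v=1$ and all observations are in $I$, this is the polynomial estimator of \citet{cux}, with the basis centered at its sample mean.

\subsection{Asymptotic properties} Under Assumption \ref{ass:krein}, let
\[
Q(t)=\log^+\frac{\sqrt{1+t^{2d}}}{\varphi(t)},\qquad
\Lambda(\rho)=44\left(1+\int_{\vert t\vert>a}\frac{\rho\,Q(t)}{\rho^2+t^2}\,dt\right).
\]
Dominated convergence gives $\Lambda(\rho)=o(\rho)$ as $\rho\to\infty$.

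\begin{assumption}\label{ass:tuning}~
\begin{itemize}
\item[(i)] $K=O(\log n)$, $\log n=O(\rho_n)$, and $K\ge\Lambda(e\rho_n)+\log n$ for large $n$.
\item[(ii)] $\rho_n/\log n\to\infty$.
\end{itemize}
\end{assumption}

The choice $K=\lceil2\log n\rceil$, $\rho_n=\log n$ satisfies part (i) for every law that obeys Assumption \ref{ass:krein}. With the same $K$, both parts hold if $\rho_n/\log n$ diverges slowly enough, at a speed that depends on $\Lambda$. For instance, if $Q(t)=O(\vert t\vert^\lambda)$ for some $\lambda\in(0,1)$, then $\Lambda(\rho)=O(\rho^\lambda)$, and we may take $\rho_n=\log n\log\log n$.

\begin{theorem}\label{th:lp}
Under Assumptions \ref{ass:krein} and \ref{ass:tuning}(i), $\sup_{\cM_L}E[(\tilde\theta-\theta)^2]=O(1/n)$ for $\theta\in\{\alpha,\beta\}$. If Assumptions \ref{ass:reg} and \ref{ass:tuning}(ii) hold as well, then
\[
\lim_{n\to\infty}\ \sup_{\cM_L}\ nE\big[(\tilde\theta-\theta)^2\big]=L^2\kappa_\theta^2.
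\]
\end{theorem}

For the series estimator, we allow more than polynomials. An entire function $G$ has \emph{minimal type} if $\log^+\max_{\vert z\vert\le\rho}\vert G(z)\vert=o(\rho)$. For $r=1,2$, let $\cH_r$ be the space of entire functions $F$, real on $\R$, such that $F(z^d)$ has minimal type and $\Vert F\Vert_r<\infty$. Under Assumption \ref{ass:krein}, Lemma \ref{lem:growth} shows that $\cH_2$ is a Hilbert space on which $\delta$ is continuous. There is thus a unique $\gamma=(\gamma_\alpha,\gamma_\beta)'$, with components in $\cH_2$, such that
\[
\delta(F)=E\left[\gamma(X)F(X)/v(X)\right],\qquad\text{for all }F\in\cH_2.
\]

\begin{theorem}\label{th:series}
Let Assumptions \ref{ass:krein} and \ref{ass:tuning}(i) hold. Suppose that $m\in\cH_2$, $\Vert m\Vert_2\le L$, and $\sigma^2\le L^2v$. The stochastic orders below are uniform over all such models with the given $\mu$.
\begin{itemize}
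\item[(i)] For every $x_0\ge1$,
\[
\vert\hat\delta-\delta\vert+\sup_{\vert x\vert\le x_0}\vert\hat b(x)-b(x)\vert=O_P(n^{-1/2}).
\]
\item[(ii)] If Assumption \ref{ass:tuning}(ii) also holds, then
\[
\sqrt n(\hat\delta-\delta)=\frac1{\sqrt n}\sum_{i=1}^n\left\{\frac{\gamma(X_i)U_i}{v(X_i)}+\begin{pmatrix}0\\ b(X_i)\end{pmatrix}\right\}+o_P(1).
\]
\item[(iii)] Under Assumption \ref{ass:reg}, $\Vert\gamma_\theta\Vert_2^2=V_\theta$. If in addition $v=1$, then $\gamma(X)=\Phi^{-1}\tilde W'$.
\end{itemize}
\end{theorem}

The two terms in part (ii) are uncorrelated. With regular tails and $\sigma^2=v$, the variance of the first matches the lower bound in Proposition \ref{prop:phi}. The second comes from centering $b$ in the sample rather than in the population. When $v=1$ and all the assumptions hold, we obtain, for each fixed model,
\[
\sqrt n(\hat\delta-\delta)\overset{d}{\longrightarrow}N\left(0,\ \Phi^{-1}\Omega\Phi^{-1}+\mathrm{diag}\big(0,E[b(X)^2]\big)\right).
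\]
Up to the centering term, the covariance formula of \citet{cux} is therefore valid for these unbounded designs.

\section{Examples}\label{sec:ex}

\subsection{Weibull tails} Let $X\ge0$ have a density that is of exact order $x^\eta\exp(-x^\lambda)$ as $x\to\infty$, with $\lambda>0$, and take $d=2$. The Mittag-Leffler series satisfies
\[
\sum_{k\ge0}\frac{x^k}{\Gamma(k/\lambda+c)}\sim\lambda x^{\lambda(1-c)}\exp(x^\lambda)
\]
\citep[Section 18.1]{erdelyi}. Choosing $\lambda(1-c)=-\eta-1/2$ and dropping finitely many terms verifies Assumption \ref{ass:reg}. Hence the APE is root-$n$ estimable on $\cM_L$ if and only if $\lambda<1/2$. For two-sided tails of order $\vert x\vert^\eta\exp(-\vert x\vert^\lambda)$, the same argument with $d=1$ shows that $\delta$ is root-$n$ estimable if and only if $\lambda<1$. Rescaling $X$ does not affect these conclusions.

\subsection{A lognormal regressor} Let $\log X\sim N(0,s^2)$ and $d=2$. With $t^2=e^u$, the function $1/\varphi(t)$ is proportional to $\exp(u/2+u^2/(2s^2))$, and
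\[
\sum_{k\ge0}e^{-s^2(k-1/2)^2/2}\,t^{2k}=e^{u/2+u^2/(2s^2)}\sum_{k\ge0}e^{-s^2(k-1/2-u/s^2)^2/2}.
\]
The last sum is bounded away from $0$ and $\infty$ for $u\ge0$. Thus Assumptions \ref{ass:krein} and \ref{ass:reg} hold, and $\Lambda(\rho)=O(\log^2\rho)$. The choices $\rho_n=\exp(s\sqrt{\log n})$ and $K=\lceil A\log n\rceil$, with $A$ large, satisfy Assumption \ref{ass:tuning} and give $n\mu(\R\setminus I)\to0$. With this $K$, Theorem \ref{th:series} therefore also holds without any trimming.

For $v=1$, the variance bound can be computed from the Stieltjes--Wigert polynomials \citep[see][]{christiansen}. Put $q=e^{-s^2}$, $(q)_k=\prod_{j=1}^k(1-q^j)$, and
\[
P_k(x)=\sum_{j=0}^k\frac{(q)_k}{(q)_j(q)_{k-j}}(-1)^jq^{j^2-j/2}x^j.
\]
Since $E[X^l]=q^{-l^2/2}$ for every integer $l$, the $q$-binomial theorem gives
\[
E[X^lP_k(X)]=q^{-l^2/2}\prod_{j=0}^{k-1}(1-q^{j-l}).
\]
The values $l=0,\dots,k-1$ show that the $P_k$ are orthogonal. The value $l=k$ gives $E[P_k(X)^2]=q^{-k}(q)_k$, and $l=-1$ gives $\beta(P_k)=q^{-1/2}((q)_k-1)$. Also, $\alpha(P_k)=1$. The series in Proposition \ref{prop:phi} split into geometric and telescoping sums, and we find
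\[
V_\alpha=\frac1{(q)_\infty},\qquad
V_\beta=\frac1q\left[\frac1{(q)_\infty}-\frac2{1-q}+\frac{1-(q)_\infty}{q}\right].
\]
For $s=1$, we get $V_\beta\approx0.450$, against $1/Var(X)\approx0.214$ in the linear model. Table \ref{tab} compares this with a standard exponential regressor, for which the Laguerre polynomials give $\vert\beta(p_k)\vert=\sum_{j=1}^k1/j$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
Degree $K$ & 1 & 2 & 3 & 5 & 10 & $\infty$\\
\hline
Exponential & 1 & 3.25 & 6.61 & 16.2 & 52.9 & $\infty$\\
Lognormal, $s=1$ & 1 & 1.65 & 1.93 & 2.08 & 2.10 & 2.10\\
\hline
\end{tabular}
\caption{The APE entry of $\Phi_K^{-1}$, relative to the linear model.}
\label{tab}
\end{table}

\subsection{The same moments with a different rate} The laws on $[0,\infty)$ with the lognormal moments form a weakly compact convex set. By the Krein--Milman theorem, this set has an extreme point $\mu_0$. Any two laws that average to $\mu_0$ are carried by $[0,\infty)$, so $\mu_0$ is extreme in our sense. It has the same matrices $\Phi_K$ as the lognormal law, and hence the same invertible $\Phi$. Nevertheless, $n\mathcal{R}_n(\beta)\to\infty$ under $\mu_0$. No condition on the moments of the regressor can therefore characterize root-$n$ estimability on $\cM_L$.

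\section{Conclusions}

For a scalar regressor with known law, polynomial slopes and bounded second moments, the trend and the APE are jointly root-$n$ estimable exactly when that law is not extreme. This excludes compactly supported designs. Under Krein's condition, the rate is attained without knowing the law, although it rests on a global restriction on the slope (Remark \ref{rem:dense}). We have not determined whether knowledge of the law can be dispensed with for all other non-extreme laws, and we have not treated several regressors.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\subsection{Preamble} We use the following published results.
\begin{itemize}
\item[(F1)] \emph{Van Trees inequality} \citep{gl}. In a regular model indexed by $t\in[-t_0,t_0]$, with constant Fisher information $J$ per observation, every estimator of $t$ has maximal mean squared error at least $(nJ+\pi^2/t_0^2)^{-1}$.
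\item[(F2)] \emph{Hamburger's criterion} \citep{akhiezer,simon}. Let $p_k^*(z)=E[(p_k(X)-p_k(z))/(X-z)]$. The law $\mu$ is indeterminate if and only if $\sum_k(p_k(0)^2+p_k^*(0)^2)<\infty$. In that case, $\sum_k\vert p_k(z)\vert^2<\infty$ for every complex $z$.
\item[(F3)] \emph{Functions of minimal type} \citep[Chapter 6]{boas}. Let $G$ have minimal type. If it is bounded on a line, it is constant. If $\int\log^+\vert G(t)\vert(1+t^2)^{-1}dt<\infty$, then for nonreal $z$,
\[
\log\vert G(z)\vert\le\frac1\pi\int\frac{\vert\mathrm{Im}\,z\vert}{\vert z-t\vert^2}\log\vert G(t)\vert\,dt.
\]
\item[(F4)] \emph{Remez inequality} \citep[Section 5.1]{be}. If $G\in\cP_k$, and $E$ is a subset of an interval $J$ with Lebesgue measure $\vert E\vert>0$, then $\sup_J\vert G\vert\le(4\vert J\vert/\vert E\vert)^k\sup_E\vert G\vert$.
\item[(F5)] Let $\mu_n$ be the empirical law of the $X_i$. Let $\cA_n$ be the event that $\vert\mu_n(J)-\mu(J)\vert\le n^{-1/3}$ for all intervals $J$. Then $\Pr(\cA_n^c)\le2\exp(-n^{1/3}/2)$ \citep{massart}.
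\end{itemize}

Two elementary observations are also needed. First, splitting the expectation at $\vert X\vert=1$ and applying the maximum principle to $(F(z)-F(0))/z$ gives
\begin{equation}\label{eq:split}
\vert\theta(F)\vert\le C\Big(\max_{\vert z\vert\le1}\vert F(z)\vert+\Vert F\Vert_1\Big).
\end{equation}
Let $\Vert\cdot\Vert_{r,n}$ denote $\Vert\cdot\Vert_r$ with $\mu$ replaced by the restriction of $\mu_n$ to $I$. Then \eqref{eq:split} also holds for $\theta_n$ and $\Vert\cdot\Vert_{1,n}$, once $\rho_n\ge1$.

Second, let $\tilde S$ be an entire power series in $t^2$, with nonnegative coefficients and $\tilde S(0)\ge1$. Its $N$th partial sum equals $\vert H_N\vert^2$ on $\R$, for a complex polynomial $H_N$ with all its zeros in the open lower half-plane. Let $d\omega_y=y\,dt/(\pi(y^2+t^2))$. The Poisson formula and monotone convergence give, for $y>0$,
\begin{equation}\label{eq:outer}
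\vert H_N\vert^2\le\tilde S\ \text{ on }\R,\qquad \log\vert H_N(iy)\vert^2\uparrow\int\log\tilde S\,d\omega_y.
\end{equation}

\subsection{Proof of Theorem \ref{th:minimax}}

\emph{Part (i).} Suppose that $\kappa_\theta<\infty$. The Hahn--Banach theorem in $\mathbb{L}^1(\mu)$ provides a function $w$ with
\begin{equation}\label{eq:w}
\vert w(x)\vert\le\frac{\kappa_\theta}{\sqrt{1+x^2}},\qquad E[w(X)P(X)]=\theta(P)\quad\text{for all }P\in\cP.
\end{equation}
The estimator $n^{-1}\sum_iw(X_i)Y_i$ is unbiased. By the Cauchy--Schwarz inequality, $w(X_i)^2Y_i^2\le\kappa_\theta^2(\alpha_i^2+\beta_i^2)$, so its variance is at most $L^2\kappa_\theta^2/n$.

For the lower bound, $\kappa_\theta$ may be finite or infinite. Fix $L_0\in(0,L)$ and a polynomial $P(x)=a_0+xg_0(x)$ with $\Vert P\Vert_1=1$. Let $s(x)^2=L_0^2\vert P(x)\vert/\sqrt{1+x^2}$, so that $E[s(X)^2]=L_0^2$. With $\xi_i\sim N(0,1)$ independent of $X_i$, set
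\[
(\alpha_i,\beta_i)=t\,\big(a_0,g_0(X_i)\big)+s(X_i)\,\xi_i\,\frac{(1,X_i)}{\sqrt{1+X_i^2}}.
\]
Then $E[\alpha_i^2+\beta_i^2]=L_0^2+t^2(a_0^2+E[g_0(X)^2])$. These laws thus belong to $\cM_L$ for $\vert t\vert\le t_0$, with some $t_0>0$, and they have $\theta=t\,\theta(P)$. Moreover,
\[
Y_i=tP(X_i)+s(X_i)\sqrt{1+X_i^2}\,\xi_i.
\]
Where $P(X_i)=0$, we have $Y_i=0$ for all $t$. Hence the Fisher information is
\[
E\left[\frac{P(X)^2}{s(X)^2(1+X^2)};\ P(X)\ne0\right]=\frac1{L_0^2}.
\]
By (F1), $\liminf n\mathcal{R}_n(\theta)\ge L_0^2\theta(P)^2$. We conclude by taking the supremum over $P$ and $L_0$.

\emph{Part (ii).} Write $\mu=(\mu'+\mu'')/2$, where $\mu'\ne\mu$ has the same moments as $\mu$. The function $h=d\mu'/d\mu-1$ satisfies $\vert h\vert\le1$ and is orthogonal to $\cP$. On the upper half-plane, let $f(z)=\int(x-z)^{-1}d\mu$ and $f_1(z)=\int(x-z)^{-1}d\mu'$. By Stieltjes inversion, $\Psi=f_1-f$ is not identically zero.

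Both $f$ and $f_1$ have positive imaginary parts. Therefore $B=(f+i)^{-1}-(f_1+i)^{-1}$ is a nonzero analytic function with $\vert B\vert\le\min(2,\vert\Psi\vert)$. After a M\"obius map to the unit disc, the circular means of $\log\vert B\vert$ are nondecreasing, so $\log\vert B\vert$ is integrable for area measure on the disc. It follows that $\log^+(1/\vert\Psi\vert)$ is integrable on bounded subsets of the upper half-plane.

Let $P\in\cP$ with $\Vert P\Vert_1\le1$. As $(P(x)-P(z))/(x-z)$ is a polynomial in $x$,
\[
\vert P(z)\Psi(z)\vert=\left\vert\int\frac{h(x)P(x)}{x-z}\,d\mu\right\vert\le\sup_{x\in\R}\frac{\vert x-i\vert}{\vert x-z\vert}\le\frac5{\mathrm{Im}\,z},
\]
for $\vert z\vert\le2$ and $\mathrm{Im}\,z>0$. Since $\vert P(\bar z)\vert=\vert P(z)\vert$, the area integral of $\log^+\vert P\vert$ over $\{\vert z\vert\le2\}$ is bounded by a constant that does not depend on $P$. Subharmonicity then bounds $\max_{\vert z\vert\le1}\vert P(z)\vert$, and \eqref{eq:split} gives $\kappa_\theta<\infty$.

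\emph{Part (iii).} If $\mu$ is extreme, every bounded $h$ orthogonal to $\cP$ vanishes almost surely. Otherwise $\mu$ would be the average of the laws $(1\pm h/\Vert h\Vert_\infty)\mu$. Suppose that $\kappa_\theta<\infty$, and apply \eqref{eq:w} to the polynomials $xP(x)$.

For $\theta=\alpha$, the bounded function $xw(x)$ is orthogonal to $\cP$, so it vanishes. As $E[w(X)]=1$, we must have $\mu(\{0\})>0$. For $\theta=\beta$, the same holds for $xw(x)-1$, so $w(X)=1/X$. Hence $\vert X\vert\ge1/\kappa_\beta$, and $E[1/X]=\beta(1)=0$. Conversely, in these two cases the functions $1\{x=0\}/\mu(\{0\})$ and $1/x$ represent $\alpha$ and $\beta$, and they are almost surely at most $C/\sqrt{1+x^2}$ in absolute value. \qed

\subsection{Proof of Propositions \ref{prop:phi} and \ref{prop:krein}}

A polynomial $P\in\cP_K$ has $\delta(P)=c$ if and only if $P-Wc\in\cV_K$. Writing $P=\sum_ku_kp_k$, we obtain
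\[
c'\Phi_Kc=\min\Big\{\sum_{k\le K}u_k^2:\ \sum_{k\le K}u_k\delta(p_k)=c\Big\}=c'\Big(\sum_{k\le K}\delta(p_k)\delta(p_k)'\Big)^{-1}c.
\]
The limit $\Phi$ is invertible exactly when the traces of $\Phi_K^{-1}$ are bounded. As $\delta(p_k)=(p_k(0),p_k^*(0))'$, part (i) of Proposition \ref{prop:phi} follows from (F2). Part (ii) follows from (F1) in the submodel $m=tP$, whose information is $\Vert P\Vert_2^2$.

We turn to Proposition \ref{prop:krein}. Under Assumption \ref{ass:krein}, Lemma \ref{lem:growth} shows that $\kappa_\alpha$ and $\kappa_\beta$ are both finite. By Theorem \ref{th:minimax}(iii), $\mu$ is not extreme.

Now let Assumption \ref{ass:reg} hold and Assumption \ref{ass:krein} fail. Put $\tilde S(t)=1+\sum_{k\ge2}c_kt^{2k-4}$. Then $E[(1+T^2)\tilde S(T)]<\infty$. Since $1+S\le C(1+t^4)\tilde S$, we also have $\int\log\tilde S\,d\omega_1=\infty$. By \eqref{eq:outer}, $E[(1+T^2)\vert H_N(T)\vert^2]$ is bounded, while $\vert H_N(i)\vert\to\infty$.

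If $\mu$ were indeterminate, (F2) would make every point evaluation bounded on polynomials in $\mathbb{L}^2(\mu)$. For $d=1$, this is already a contradiction. For $d=2$, write $H_N(t)=A_N(t^2)+tB_N(t^2)$. By the symmetry of $T$, both $A_N(x)$ and $xB_N(x)$ are bounded in $\mathbb{L}^2(\mu)$. Then $H_N(i)=A_N(-1)+iB_N(-1)$ is bounded, again a contradiction. \qed

\subsection{Proof of Theorem \ref{th:lp}}

We start with a decomposition that is valid for any weights satisfying \eqref{eq:balance}, and any $m\in\cH_1$. Let $\iota=1$ if $\theta=\beta$, and $\iota=0$ otherwise. Let $m_K$ be the Taylor polynomial of $m$ at zero, of degree $K$, and let $\bar m=m-m_K$. Applying \eqref{eq:balance} to $m_K$, and using $\bar m(0)=0$, we get
\begin{equation}\label{eq:dec}
\frac1n\sum_iw_iY_i-\theta=\frac1n\sum_iw_iU_i+\frac\iota n\sum_ib(X_i)+\varepsilon_n,
\end{equation}
where $\varepsilon_n=n^{-1}\sum_{X_i\in I}\{w_i\bar m(X_i)-\iota\,\bar m(X_i)/X_i\}$. By Lemma \ref{lem:growth}(iii),
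\begin{equation}\label{eq:bias}
\vert\varepsilon_n\vert\le\Big(1+\frac1n\sum_{X_i\in I}\vert w_i\vert\Big)\frac{\Vert m\Vert_1}n.
\end{equation}

By duality, the value of the program defining $\tilde\theta$ is the norm of $\theta_n$ on $(\cP_K,\Vert\cdot\Vert_{1,n})$. For $X_i\notin I$, we have $\vert w_i\vert\sqrt{1+X_i^2}\le\iota+o(1)$. Lemma \ref{lem:sample}(i) therefore gives a bounded deterministic sequence $k_n\ge\iota$ such that, on $\cA_n$ and for large $n$, the weights exist and
\[
\max_{i\le n}\vert w_i\vert\sqrt{1+X_i^2}\le k_n.
\]
The polynomial $P(x)=x$ shows that $\kappa_\theta\ge\iota$. Under the additional assumptions, Lemmas \ref{lem:sample}(ii) and \ref{lem:dense} thus allow us to take $k_n\to\kappa_\theta$.

On $\cM_L$, we have $\Vert m\Vert_1\le L$ and $E[b(X)^2]\le E[g(X)^2]$. Moreover,
\[
E\left[\frac{U_i^2}{1+X_i^2}\right]\le E\big[(\alpha_i-\alpha)^2+(\beta_i-g(X_i))^2\big]\le L^2-E[g(X)^2].
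\]
Given the regressors, the first term on the right of \eqref{eq:dec} has mean zero and the others are constant. Truncation does not increase the error when $n\ge L$. Hence, uniformly on $\cM_L$,
\[
nE\big[(\tilde\theta-\theta)^2;\cA_n\big]\le k_n^2\big(L^2-E[g(X)^2]\big)+\iota E[g(X)^2]+o(1)\le k_n^2L^2+o(1).
\]
The complement of $\cA_n$ contributes at most $n(n+L)^2\Pr(\cA_n^c)=o(1)$. This proves both upper bounds. The matching lower bound is Theorem \ref{th:minimax}(i). \qed

\subsection{Proof of Theorem \ref{th:series}}

By (F5) and the Borel--Cantelli lemma, almost surely $\cA_n$ holds for all large $n$. We condition on the regressors. Let $\gamma_n\in\cP_K$ represent $\theta_n$ in the inner product of $\Vert\cdot\Vert_{2,n}$. The weights of $\hat\theta$ on $I$ are $w_i=\gamma_n(X_i)/v(X_i)$.

\emph{Part (i).} Lemma \ref{lem:sample}(i) gives $\Vert\gamma_n\Vert_{2,n}\le C$. As $v(x)/x^2$ is bounded outside $I$, we get $n^{-1}\sum_iw_i^2v(X_i)\le C$. The first term on the right of \eqref{eq:dec} thus has conditional variance at most $CL^2/n$, and \eqref{eq:bias} gives $\vert\varepsilon_n\vert\le CL/n$. Splitting at $\vert X\vert=1$ and using Lemma \ref{lem:growth}(ii) shows that $E[g(X)^2]\le CL^2$. Hence $\hat\delta-\delta=O_P(n^{-1/2})$.

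Next, $\hat m-m_K$ is the least squares fit to $U_i+\bar m(X_i)$. By Lemma \ref{lem:sample}(i), the evaluations at points with $\vert z\vert=2x_0$ are uniformly bounded on $(\cP_K,\Vert\cdot\Vert_{2,n})$. Together with Lemma \ref{lem:growth}(iii), this bounds the conditional mean of $\vert\hat m(z)-m(z)\vert^2$ by $CL^2/n$ on that circle. Cauchy's formula gives $\sup_{\vert x\vert\le x_0}\vert\hat g(x)-g(x)\vert=O_P(n^{-1/2})$, and the claim for $\hat b$ follows.

\emph{Part (ii).} Let $\Gamma_n$ be the Taylor polynomial of $\gamma_\theta$ of degree $K$. By Lemma \ref{lem:growth}(iii) and the strong law of large numbers, almost surely
\[
\Vert\Gamma_n-\gamma_\theta\Vert_{2,n}\to0,\qquad \Vert\Gamma_n\Vert_{2,n}\to\Vert\gamma_\theta\Vert_2,\qquad \theta_n(\Gamma_n)\to\theta(\gamma_\theta)=\Vert\gamma_\theta\Vert_2^2.
\]
Here we use that $n^{-1}\sum_{X_i\notin I}\vert f(X_i)\vert\to0$ for each fixed integrable $f$, because $I$ eventually contains any compact set. Lemma \ref{lem:sample}(ii) gives $\limsup\Vert\gamma_n\Vert_{2,n}\le\Vert\gamma_\theta\Vert_2$. Therefore
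\[
\Vert\gamma_n-\Gamma_n\Vert_{2,n}^2=\Vert\gamma_n\Vert_{2,n}^2-2\theta_n(\Gamma_n)+\Vert\Gamma_n\Vert_{2,n}^2\to0.
\]
Adding the observations outside $I$, we obtain
\[
\frac1n\sum_{i=1}^n\left(w_i-\frac{\gamma_\theta(X_i)}{v(X_i)}\right)^2v(X_i)\to0.
\]
This quantity depends on the regressors only. Since $\sigma^2\le L^2v$, we may replace $w_i$ by $\gamma_\theta(X_i)/v(X_i)$ in the first term on the right of \eqref{eq:dec}, with an error that is uniformly $o_P(n^{-1/2})$.

\emph{Part (iii).} Lemma \ref{lem:dense} gives $\Vert\gamma_\theta\Vert_2^2=V_\theta$. Let $v=1$. By Propositions \ref{prop:phi} and \ref{prop:krein}, $\Phi$ is invertible. Every $P\in\cP$ satisfies $P-W\delta(P)\in\cV$, so $E[\tilde W'P(X)]=\Phi\,\delta(P)$. Thus $\gamma$ and $\Phi^{-1}\tilde W'$ have the same inner products with $\cP$. Their components lie in the closure of $\cP$, so they coincide. \qed

\subsection{Additional Lemmas} Assumption \ref{ass:krein} is in force in this subsection.

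\begin{lemma}\label{lem:growth}
Let $\rho\ge6a$, $F\in\cH_1$, and $G(z)=F(z^d)$.
\begin{itemize}
\item[(i)] We have
\[
\log^+\max_{\vert z\vert\le\rho}\vert G(z)\vert\le44\int_{\vert t\vert>a}\frac{\rho\log^+\vert G(t)\vert}{\rho^2+t^2}\,dt.
\]
\item[(ii)] We have
\[
\max_{\vert z\vert\le\rho^d}\vert F(z)\vert\le e^{\Lambda(\rho)}\int_{\vert t\vert>a}\frac{\vert G(t)\vert\varphi(t)}{\sqrt{1+t^{2d}}}\,dt\le e^{\Lambda(\rho)}\Vert F\Vert_1.
\]
In particular, $\cH_1$ and $\cH_2$ are complete, and $\delta$ is continuous on both.
\item[(iii)] Let Assumption \ref{ass:tuning}(i) hold, and let $F_K$ be the Taylor polynomial of $F$ of degree $K$. For $n$ beyond a threshold that does not depend on $F$, both $\vert F-F_K\vert$ and $\vert(F-F_K)/z\vert$ are at most $\Vert F\Vert_1/n$ on $\{\vert z\vert\le\rho_n^d\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For almost every $\vert t\vert>a$,
\begin{equation}\label{eq:logplus}
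\log^+\vert G(t)\vert\le\frac{\vert G(t)\vert\varphi(t)}{\sqrt{1+t^{2d}}}+Q(t),
\end{equation}
so (F3) applies. For $\vert z_0\vert\le\rho$, subharmonicity and (F3) give
\[
\log^+\vert G(z_0)\vert\le\frac1{\pi\rho^2}\iint_{\vert z\vert\le2\rho}\log^+\vert G\vert\,dA\le\int k(t)\log^+\vert G(t)\vert\,dt,
\]
where $k(t)=(\pi\rho)^{-2}\iint_{\vert z\vert\le2\rho}\vert\mathrm{Im}\,z\vert\,\vert z-t\vert^{-2}dA$. Bounding this integrand by $1/\vert z-t\vert$ yields $k(t)\le4/(\pi\rho)$ for all $t$. For $\vert t\vert>4\rho$, we also have $k(t)\le32\rho/(\pi t^2)$. Hence $k(t)\le22\rho/(\rho^2+t^2)$, and $\int_{-a}^ak\le1/2$. The contribution of $[-a,a]$ is thus at most half the left side of (i), and can be absorbed into it. This proves (i).

By homogeneity, it suffices to prove that $\max\vert F\vert\le e^{\Lambda(\rho)}$ when the integral in (ii) is at most one. This follows by inserting \eqref{eq:logplus} into (i). Cauchy sequences in $\cH_r$ then converge locally uniformly, and $\Lambda(\rho)=o(\rho)$ shows that their limits are in $\cH_r$. Continuity of $\delta$ follows from \eqref{eq:split}.

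For (iii), Cauchy's estimates on the circle of radius $(e\rho_n)^d$ bound $\vert F-F_K\vert$ by $\Vert F\Vert_1e^{\Lambda(e\rho_n)}\sum_{k>K}e^{-k}\le\Vert F\Vert_1/n$. The second bound follows from the Schwarz lemma, since $\rho_n\ge1$.
\end{proof}

The next lemma transfers these inequalities to the sample. The comparison of level sets in its first step follows the small-ball method \citep{km}.

\begin{lemma}\label{lem:sample}
Let Assumption \ref{ass:tuning}(i) hold.
\begin{itemize}
\item[(i)] For each $x_0\ge1$, there is a constant $C$ such that, for all large $n$, all samples in $\cA_n$, and all $P\in\cP_K$,
\[
\max_{\vert z\vert\le x_0}\vert P(z)\vert+\vert\theta_n(P)\vert\le C\Vert P\Vert_{1,n}.
\]
\item[(ii)] Let Assumption \ref{ass:tuning}(ii) also hold, and let $N_r$ be the norm of $\theta$ on $\cH_r$. Then, for $r=1,2$,
\[
\limsup_{n\to\infty}\ \sup_{\cA_n}\ \sup\big\{\vert\theta_n(P)\vert:\ P\in\cP_K,\ \Vert P\Vert_{r,n}\le1\big\}\le N_r.
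\]
\end{itemize}
\end{lemma}

\begin{proof}
Take a sample in $\cA_n$, and $P_n\in\cP_K$ with $\Vert P_n\Vert_{1,n}\le1$. Put $G_n(t)=P_n(t^d)$, and $f_n(x)=1\{x\in I\}\vert P_n(x)\vert/\sqrt{1+x^2}$. All bounds in Steps 1 to 3 are uniform in these choices.

\emph{Step 1: the set where $P_n$ is large.} Each set $\{f_n>u\}$ is a union of at most $2K+1$ intervals. Its masses under $\mu$ and $\mu_n$ thus differ by at most $(2K+1)n^{-1/3}$. Integrating over $0<u<n^{1/4}$, we find, for large $n$,
\begin{equation}\label{eq:trunc}
\int\min(f_n,n^{1/4})\,d\mu\le1+(2K+1)n^{-1/12}\le2.
\end{equation}
Let $B_n=\{t:\vert t\vert>a,\ f_n(t^d)>n^{1/4}\}$. Then $\int_{B_n}\varphi\le2n^{-1/4}$. Splitting $B_n$ according to whether $\varphi\ge n^{-1/8}$ gives
\begin{equation}\label{eq:small}
\int_{B_n}\frac{dt}{t^2}\le2n^{-1/8}+\frac8{\log n}\int_{\vert t\vert>a,\ \varphi<n^{-1/8}}\frac{\log(1/\varphi)}{t^2}\,dt=o\left(\frac1{\log n}\right).
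\end{equation}

\emph{Step 2: a crude bound on the whole line.} Fix $\tau>0$ such that $t_n=\tau\log n\le\rho_n$ for large $n$. By \eqref{eq:small}, the set $B_n\cap[-t_n,t_n]$ has length $o(t_n^2/\log n)=o(t_n)$. Hence $E_n=\{a<\vert t\vert\le t_n\}\setminus B_n$ eventually has length at least $t_n$. On $E_n$, we have $\vert G_n\vert\le n^{1/4}\sqrt{1+t_n^{2d}}\le n$. Applying (F4) on $[-s,s]$, with $s=\max(\vert t\vert,t_n)$, gives $\vert G_n(t)\vert\le n(8s/t_n)^{dK}$. As $K=O(\log n)$,
\begin{equation}\label{eq:remez}
\log^+\vert G_n(t)\vert\le C_1\log n\,\big(1+\log^+(\vert t\vert/t_n)\big),\qquad t\in\R,
\end{equation}
where $C_1$ does not depend on $\tau$.

\emph{Step 3: the logarithmic integral.} Fix $\rho\ge6a$, and split the integral in Lemma \ref{lem:growth}(i) into three parts. By \eqref{eq:logplus} and \eqref{eq:trunc}, the part over $E_n$ is at most $\Lambda(\rho)/44$. By \eqref{eq:small} and \eqref{eq:remez}, the part over $B_n\cap[-t_n,t_n]$ is $o(1)$. By \eqref{eq:remez}, the part over $\vert t\vert>t_n$ is at most $4C_1\rho/\tau$. Therefore
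\begin{equation}\label{eq:normal}
\log^+\max_{\vert z\vert\le\rho^d}\vert P_n(z)\vert\le\Lambda(\rho)+176\,C_1\rho/\tau+o(1).
\end{equation}
Part (i) follows by homogeneity and the sample version of \eqref{eq:split}.

\emph{Step 4: the constant.} Choose a subsequence of samples and polynomials, with $\Vert P_n\Vert_{r,n}\le1$, along which $\vert\theta_n(P_n)\vert$ tends to the upper limit in (ii). As $\Vert P_n\Vert_{1,n}\le C$, Montel's theorem gives a further subsequence along which $P_n\to F$ locally uniformly. Now $\tau$ is arbitrary in \eqref{eq:normal}, so $\max_{\vert z\vert\le\rho}\vert F(z^d)\vert\le Ce^{\Lambda(\rho)}$. Thus $F(z^d)$ has minimal type. Passing to the limit on compact intervals shows that $\Vert F\Vert_r\le1$, so $F\in\cH_r$. This settles the case $\theta=\alpha$.

For $\theta=\beta$, fix $x_0\ge1$. The part of $\beta_n(P_n)$ that comes from $[-x_0,x_0]$ converges to the corresponding part of $\beta(F)$. The rest is at most
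\[
\int_{I\cap\{\vert x\vert>x_0\}}\frac{\vert P_n(x)\vert}{\vert x\vert}\,d\mu_n+\frac{\vert P_n(0)\vert}{x_0}
\]
in absolute value. If $r=2$, the integral is at most $C\mu_n(\vert x\vert>x_0)^{1/2}$. Letting $n\to\infty$ and then $x_0\to\infty$ gives $\lim\vert\beta_n(P_n)\vert=\vert\beta(F)\vert\le N_2$. If $r=1$, the integral is at most $(1+1/x_0)(1-\int_{[-x_0,x_0]}f_n\,d\mu_n)$. The same limits give
\[
\lim\vert\beta_n(P_n)\vert\le N_1\Vert F\Vert_1+1-\Vert F\Vert_1\le N_1,
\]
because the polynomial $x$ shows that $N_1\ge1$.
\end{proof}

For $r=2$, the last lemma is essentially a classical theorem of Khachatryan and of \citet{lm}; see also \citet[Chapter VI]{koosis}. We adapt the argument to cover $r=1$.

\begin{lemma}\label{lem:dense}
Under Assumption \ref{ass:reg}, $\cP$ is dense in $\cH_1$ and in $\cH_2$.
\end{lemma}

\begin{proof}
Let $D(t)=(1+S(t))(1+t^2)^j$, with $j=d/2$ if $r=1$, and $j=d\deg(v)/2$ if $r=2$. Take $F\in\cH_r$, and put $G(t)=F(t^d)$. By Assumption \ref{ass:reg}, and by Lemma \ref{lem:growth}(ii) for the range $\vert t\vert\le a$,
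\[
\Vert F\Vert_r^r\le C\int\frac{\vert G\vert^r}D\,dt<\infty.
\]
It is thus enough to approximate $G$ by polynomials in $\mathbb{L}^r(dt/D)$, and to take their even parts if $d=2$. Let $d\nu=uD^{-1/r}dt$ annihilate $\cP$, where $u$ is real, and is bounded if $r=1$ and square integrable if $r=2$. By the Hahn--Banach theorem, we need to show that $\int G\,d\nu=0$.

For $y>0$, let $M(y)=\exp\int\log D\,d\omega_y$, which is finite by Assumption \ref{ass:krein}. Put $\Theta(y)=\vert G(iy)\vert^r/M(y)$, and $\psi=(\vert G\vert^r/D)^{1/2}\in\mathbb{L}^2(dt)$. By (F3) and Jensen's inequality,
\[
\Theta(y)^{1/2}\le\int\psi\,d\omega_y=\int\frac{\psi(ys)}{\pi(1+s^2)}\,ds.
\]
The Cauchy--Schwarz inequality gives $\Theta(y)\le C/y$. Minkowski's inequality gives $\int_0^\infty\Theta(y)\,dy<\infty$, since $y\mapsto\psi(ys)$ has $\mathbb{L}^2$ norm at most $C\vert s\vert^{-1/2}$.

Let $\Psi(z)=\int(t-z)^{-1}d\nu$. We use \eqref{eq:outer} with $\tilde S=D$ if $r=2$, and $\tilde S=D^2/(1+t^2)$ if $r=1$. Then $\vert H_N(iy)\vert$ tends to $M(y)^{1/2}$ and to $M(y)/(1+y)$, respectively. Since $\nu$ annihilates polynomials,
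\[
H_N(iy)\Psi(iy)=\int\frac{H_N(t)}{t-iy}\,d\nu.
\]
For $y\ge2$, the modulus of the right side is at most $Cy^{-1/2}$ if $r=2$, and at most $Cy^{-1}\log y$ if $r=1$. Letting $N\to\infty$, we obtain
\begin{equation}\label{eq:axis}
\vert G(iy)\Psi(iy)\vert\le
\begin{cases}C\,(\Theta(y)/y)^{1/2},&r=2,\\ C\,\Theta(y)\log y,&r=1.\end{cases}
\end{equation}

The function $J(z)=\int(G(t)-G(z))/(t-z)\,d\nu(t)$ is entire. Splitting the integral at $\vert t-z\vert=1$ shows that $\vert J(z)\vert\le C(1+\max_{\vert\zeta\vert\le\vert z\vert+2}\vert G(\zeta)\vert)$, so $J$ has minimal type. By \eqref{eq:axis} and conjugation, $J(iy)\to0$ as $y\to\pm\infty$. Hence $J=0$, by (F3). It follows that
\[
\left\vert\int G\,d\nu\right\vert=\lim_{y\to\infty}y\left\vert\int\frac{G(t)}{t-iy}\,d\nu\right\vert=\lim_{y\to\infty}y\,\vert G(iy)\Psi(iy)\vert.
\]
As $\Theta$ is integrable, $\liminf_{y\to\infty}y\,\Theta(y)\log y=0$. By \eqref{eq:axis}, the last limit is therefore zero.
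\end{proof}

\end{document}
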